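\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[left=1.5in, right=1.5in, top=.9in, bottom=.9in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}

\title{A polynomial steepest-descent scheme for linear programs that never reads the right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Steepest-descent augmentation takes its directions from a model that knows the constraint matrix, the objective, and the tight constraints, but not the right-hand side. We show that this information suffices to solve every linear program in polynomially many maximal circuit steps. Our scheme reweights the norm whenever a constraint is hit and follows circuits that are nearly steepest for the current weights. For $m$ inequalities and circuit imbalance $\kappa$, it reaches an exact optimum in $O(m^3\log(m\kappa))$ iterations. This removes a factor $\kappa$, which can be exponential in the input size, from the best previous bound. Warm starts reduce each iteration to one least-squares problem and $O(m)$ pivots. The norm has to change: on some matrices, every fixed norm can take exponentially many steps.
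\end{abstract}

\section{Introduction}

We study the linear program $\min\{c^Tx \colon x\in P\}$ over a pointed polyhedron
\begin{align*}
P=\{x\in\R^n \colon Ax=b,\ Bx\le d\},
\end{align*}
where $B$ has $m$ rows, all data are real, and a point $x_0\in P$ is given. The directions along which we move, and the parameter in our bounds, are the following \cite{r-69,env-22}.

\begin{definition}[Circuits]
A nonzero $v\in\ker(A)$ is a \emph{circuit direction} if the support of $Bv$ is inclusion-minimal among all such vectors. The \emph{circuit imbalance} $\kappa$ is the largest ratio $|(Bv)_i/(Bv)_j|$ of two nonzero entries, taken over all circuit directions $v$.
\end{definition}

If $A$ and $B$ are integral, then $\kappa$ is at most the largest absolute subdeterminant of $\binom{A}{B}$. Thus $\kappa=1$ in the totally unimodular case. In general $\log\kappa$ is polynomial in the encoding length, while $\kappa$ may be exponential.

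A \emph{circuit augmentation scheme} repeatedly chooses an improving circuit direction and follows it as far as $P$ allows. The \emph{steepest-descent} scheme \cite{dhl-15,bv-22} chooses a feasible direction that minimizes $c^Tv/\|Bv\|_1$. Like its ancestors, the Edmonds--Karp algorithm \cite{ek-72} and minimum-mean cycle canceling \cite{gt-89}, it uses the right-hand side only in the ratio test. Borgwardt and Viss \cite{bv-20} built their implementation on this property. They keep one direction-finding linear program in memory, adjust its bounds to the tight constraints, and re-solve it from a warm start. Their experiments point to two obstacles: the scheme takes many steps before it terminates, and each step costs a linear program. The best general bound on the number of steps, proved for standard form, is $O(m^3\kappa\log(m\kappa))$ \cite{env-22}.

The known polynomial schemes consult the right-hand side when they choose a direction. Wallacher's rule weights each constraint by its inverse slack \cite{w-89,ms-00}. Dadush, Koh, Natura and V\'egh \cite{dknv-24} combine it with support reduction and variable fixing to obtain $O(m^3\log(m\kappa))$ steps. (This bound and the previous one are finer when $A$ has low rank.) Dadush, Kober and Koh \cite{dkk-26} obtain a bound in terms of straight line complexity. All of these rely on a linear programming oracle for their steps. Moreover, linear programming is now known to be strongly polynomial, by a 2026 result of OpenAI that is described and accelerated in \cite{ltf-26}, and Natura \cite{n-26} constructs a strongly polynomial circuit walk to any given vertex. A scheme that sees $b$ and $d$ can therefore solve the problem first and walk afterwards. This does not tell us whether the model of \cite{bv-20}, which cannot know where the optimum is, has enough information to get there quickly.

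In this paper, we show that it does. We give a scheme that learns nothing about $b$ and $d$ except which constraint blocks each step, and that terminates after $O(m^3\log(m\kappa))$ iterations for all $b$, $c$ and $d$. To our knowledge, it is the first polynomial bound for a scheme of this kind on general linear programs. The scheme also addresses the second obstacle. It keeps an interior point of the dual of the model in memory, and an iteration needs only linear algebra.

Several ingredients have a history. The barrier and its centering step come from interior point methods \cite{k-84,r-88}, and raising the weight of an offending constraint recalls Clarkson's algorithm \cite{c-95}. Our outer loop is the variable fixing of Tardos \cite{t-86}. The termination proof adapts Orlin's argument with abundant arcs \cite{o-93} and the use of support reduction in \cite{dknv-24}. Bei, Chen and Zhang \cite{bcz-15} study hidden constraints in a different setting, where one proposes arbitrary points and is told the index of a violated constraint. What is new here is a weight update, driven by ratio tests alone, that forces an unobserved duality gap to decrease.

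Section~\ref{sec:oblivious} states the main result (Theorem~\ref{thm:main}) and proves that no fixed norm achieves it (Theorem~\ref{thm:fixed}). Section~\ref{sec:implementation} describes the scheme. In Section~\ref{sec:results} we bound its iterations (Section~\ref{sec:count}), prove that it ends at an optimum (Section~\ref{sec:optimal}), and discuss refinements and limitations (Section~\ref{sec:practice}).

\section{Oblivious Steepest-descent Augmentation}\label{sec:oblivious}

For positive weights $u\in\R^{2m}$, a steepest direction at $x\in P$ is found from
\begin{align}\tag{model}\label{eq:model}
\begin{split}
\min\ & c^Tv\\
\text{s.t. }& Av=0,\quad Bv=y^+-y^-,\quad y^+,y^-\ge0,\\
& y_i^+=0\quad\forall i\colon (Bx)_i=d_i,\\
& \sum_{i=1}^m (u_iy_i^++u_{m+i}y_i^-)=1.
\end{split}
\end{align}
The choice $u=\one$ gives the model of \cite{bv-22,bv-20}. We name the property that we want to keep.

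\begin{definition}[Oblivious Scheme]
An augmentation scheme is \emph{oblivious} if it computes each direction from $A$, $B$, $c$ and the sets of inequalities that were tight at the iterates so far.
\end{definition}

An oblivious scheme sees neither the iterates nor the step sizes. Either would reveal the slack of a constraint once it has been hit.

\begin{theorem}\label{thm:main}
Let $K\ge 2\cdot10^4\,m\kappa$ be an integer. Algorithm~\ref{alg:main} is an oblivious scheme whose steps are maximal, improving, and along circuit directions. From any $x_0\in P$, it reaches an optimal solution or finds an improving ray within
\begin{align*}
O\big(\dim\ker(A)\cdot m^2\log K\big)
\end{align*}
iterations. An iteration consists of one weighted least-squares problem, $O(m)$ pivots, and at most one step.
\end{theorem}

Since $\dim\ker(A)\le m$, the smallest admissible $K$ gives $O(m^3\log(m\kappa))$ iterations. We will see that each step attains at least $7/8$ of the steepest slope for the current weights, within the face on which the scheme is working.

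Before turning to the scheme, we ask whether one could find good weights once and then keep them. The answer is no, even if any norm is allowed and it is chosen with full knowledge of $B$ and $c$. A \emph{steepest-descent sequence} for a norm consists of maximal steps along feasible directions, not necessarily circuits, that minimize $c^Tv/\|v\|$. The proof stretches a Goldfarb cube, as Black \cite{b-24} did for steepest-edge rules. Here the norm is unrestricted and is selected after the matrix.

\begin{theorem}\label{thm:fixed}
For each $n\ge2$ there are $c\in\mathbb Z^n$ and a rational matrix $B$ with at most $4n^2$ rows and encoding length polynomial in $n$ such that the following holds. For every norm on $\R^n$, there are $d$ and $x_0$ for which a steepest-descent sequence on $\{x\colon Bx\le d\}$ has at least $2^{n-1}-1$ steps. If the norm is strictly convex, or equals $\|DBv\|_1$ for a positive diagonal $D$, then every steepest-descent sequence from $x_0$ is this long.
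\end{theorem}

\begin{proof}
The Goldfarb cube $Q\subset\R^n$ has $2n$ facets, $2^n$ vertices and polynomial encoding length, and its projection to two coordinates, say $(x_1,x_n)$, has $2^n$ vertices \cite{g-94,az-99}. At most two edges of this polygon have constant $x_n$. After reflecting $x_1$ if necessary, $Q$ therefore has a path of at least $2^{n-1}-1$ edges along which $x_n$ decreases, and whose $k$-th edge is the set of minimizers of some $x_1+\lambda_kx_n$ over $Q$.

Let $c=e_n$ and write improving directions as $(y,-1)$ with $y\in\R^{n-1}$. Let $F_k$ be the polyhedron of all $y$ that give a feasible direction at the start of the $k$-th edge. The edge itself gives the unique point $y^k\in F_k$ with smallest first coordinate. Hence the cone spanned by $F_k-y^k$ is generated by integer vectors of polynomial length with positive first coordinate. So there is a positive integer $\Lambda$ of polynomial length with
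\begin{align*}
\|y^k\|_1\le\Lambda\quad\text{and}\quad\|y-y^k\|_1\le\Lambda\,(y-y^k)_1\quad\text{for all $k$ and all }y\in F_k.
\end{align*}

For $o\in\{\pm e_1,\dots,\pm e_{n-1}\}$, let $U_o\subset\R^{n-1}$ be the closed $1$-norm ball of radius $1/4$ around $o$. Put $\mu=1/(4\Lambda)$ and $T_o=\mu S_o\operatorname{diag}(1,\mu,\dots,\mu)$, where $S_o$ is a signed permutation matrix with $S_oe_1=o$. Let $Q_o$ be the image of $Q$ under $(y,t)\mapsto(T_oy-to,t)$. This map preserves the objective and sends $(y,-1)$ to $(o+T_oy,-1)$. By the choice of $\mu$, the path in $Q_o$ has the following property:
\begin{itemize}
\item[$(*)$] Each edge has a direction $(e,-1)$ with $e\in U_o$. Every other improving feasible direction at its start is $(e+\lambda w,-1)$ for some $\lambda>0$ and $w\in U_o$.
\end{itemize}
Let $B$ consist of the facet normals of all the $Q_o$ and the row $e_1^T$.

Given a norm, let $\varphi(y)=\|(y,-1)\|$ and let $y_o$ minimize $\varphi$ on $U_o$. For every $\omega\in\R^{n-1}$ we have $\max_o\omega^Ty_o\ge\frac34\|\omega\|_\infty$. Thus the convex hull of the $y_o$ contains the $1$-norm ball $U$ of radius $3/4$ around the origin. Fix an $o$ with largest $\varphi(y_o)$. By convexity, $\max_U\varphi\le\min_{U_o}\varphi$. Choose $d$ so that $\{x\colon Bx\le d\}=Q_o$, and start at the first vertex of the path.

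For $e,w\in U_o$, the point $e-w$ is interior to $U$, so $\varphi(e-w)\le\varphi(e)$. Convexity gives $\varphi(e+\lambda w)\ge\varphi(e)$ for $\lambda>0$. By $(*)$, each edge of the path is a steepest direction. A tie would force $\varphi(e-w)=\varphi(e)$. Then $\varphi$ would attain its maximum over $U$ at an interior point and be constant on $U$. This is impossible for a strictly convex norm. It is also impossible for $\|DBv\|_1$, for which $\varphi$ is a convex function plus a positive multiple of $|y_1|$.
\eoproof
\end{proof}

These matrices have $\log\kappa$ polynomial in $n$, so the scheme of Theorem~\ref{thm:main} solves the same programs in polynomially many steps.

\section{Implementation}\label{sec:implementation}

We work with the slacks. Let $N=2m$, so that $K\ge10^4N\kappa$, and associate with $x\in P$ the vector
\begin{align*}
s=(d-Bx,\ M\one-d+Bx)\in\R^N.
\end{align*}
The number $M$ appears only in the analysis. It will be so large that the last $m$ entries stay positive. We call row $i$ \emph{tight} if $s_i=0$. A move along $v$ changes $s$ along $h=(-Bv,Bv)$. As $P$ is pointed, this identifies $\ker(A)$ with a subspace $W_0\subset\R^N$. The negative part $h^-=\max(-h,0)$ plays the role of $(y^+,y^-)$ in LP~(\ref{eq:model}), so the weighted length of $h$ is $u^Th^-$.

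The scheme works in subspaces $W=\{w\in W_0\colon w_i=0\ \forall i\in I\}$, where $I$ is a set of tight rows. Note that $\one\in W^\perp$. We call the support-minimal nonzero vectors of $W$ its \emph{circuits}. They correspond to circuit directions of $P$, so their nonzero entries differ in absolute value by a factor of at most $\kappa$. By the \emph{conformal sum} property \cite{r-69}, each $w\in W$ is a sum of at most $N$ circuits of $W$ whose nonzero entries have the same signs as the corresponding entries of $w$.

Let $a\in\R^N$ represent a positive multiple of the objective on $W$. Our weights have the form $u=\theta\one+z$, with a common integer \emph{base} $\theta\ge K$ and an integer vector $z\ge0$ of \emph{surcharges}. Along with them we store a point $p$ such that
\begin{align}\tag{dual}\label{eq:dual}
p\in a+W^\perp,\qquad p>0,\qquad q:=u-p>0.
\end{align}
This is a strictly feasible dual solution for LP~(\ref{eq:model}). It certifies that no direction has slope greater than one, because
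\begin{align}\label{eq:slope}
-a^Tw=-p^Tw\le u^Tw^-\qquad\text{for all }w\in W.
\end{align}
In dual terms, the model of \cite{bv-20} drops the upper bound on $p_i$ while row $i$ is tight and restores it as soon as the row is left. We instead raise the bound by a finite amount when the row is hit, and then let the surcharge decay slowly.

An iteration first \emph{trims} the surcharges so that $z\le4p$. It then projects the gradient of the barrier $\sum_i(\ln p_i+\ln q_i)$ onto $W$. With $\beta_i=1/p_i-1/q_i$ and $r_i=\min(p_i,q_i)$, it computes
\begin{align}\label{eq:ls}
g=\operatorname*{argmin}_{w\in W}\sum_ir_i^2(\beta_i-w_i)^2,\qquad \xi_i=r_i(\beta_i-g_i),\qquad\Delta_i=r_i\xi_i.
\end{align}
The normal equations give $\Delta\in W^\perp$. If $\xi$ is large, we move $p$ along $\Delta$. Otherwise we examine $z^Tg^-$. If it is less than $10N$, the surcharges decay. In the remaining case, we cross over from $g$ to a circuit by means of the polytope
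\begin{align*}
\Big\{w\in W\colon\ w_i=0\text{ if }g_i=0,\quad w_i/g_i\ge0\text{ if }g_i\neq0,\quad\sum_{g_i\neq0}w_i/g_i=1\Big\}.
\end{align*}
Its vertices span extreme rays of the intersection of $W$ with an orthant, so they are circuits. It contains $g/|\operatorname{supp}(g)|$, and $z^Tw^-$ is linear on it. The usual passage from a feasible point to a vertex that is no worse takes $O(N)$ pivots and yields a circuit $h$ with
\begin{align}\label{eq:cross}
z^Th^-\ge z^Tg^-/N\ge10.
\end{align}

We pass $h$ to the \emph{ratio test}, the only place where the right-hand side is used. If $h_i\ge0$ for all $i\le m$, then $h$ is a ray and the scheme stops. Otherwise $x$ moves by the maximal step $\alpha\ge0$, and we receive a \emph{blocking row}: an index $i\le m$ with $h_i<0$ that is now tight. We count iterations with $\alpha=0$ like all others.

A \emph{run} lasts until there have been $E=10^3N\lceil\log_2K\rceil$ decays. A \emph{reweighting run} raises the surcharge of each blocking row. A \emph{restricting run} temporarily turns each blocking row into an equation. Its purpose is to keep the iterates from approaching a face without ever reaching it. A \emph{round}, that is, one pass through the outer loop of Algorithm~\ref{alg:main}, alternates between the two kinds of runs and then fixes one row permanently.

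\begin{algorithm}[t]
\caption{Reweighted Steepest-descent Augmentation}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ReweightedDescent}{$A,B,c,K$}\Comment{All variables are global}
\State $W\gets W_0$
\While{the objective is not constant on $W$}
\State Let $a\in W$ represent the objective on $W$, scaled to $\|a\|_\infty=K^5$
\State $p\gets a+K^5\one$,\quad $z\gets2K^5\one$,\quad $\theta\gets K$
\State \Call{Run}{reweighting}
\For{$k=1,\dots,2N+1$}
\State Save $(W,p,z)$;\ \ \Call{Run}{restricting};\ \ restore $(W,p,z)$ \Comment{Keep $x$, $\theta$}
\State \Call{Run}{reweighting}\label{line:run}
\EndFor
\State Choose $i$ with $a_i>0$ and $p_i$ largest;\ \ $W\gets\{w\in W\colon w_i=0\}$\label{line:fix}
\EndWhile
\EndProcedure
\Statex
\Procedure{Run}{mode}
\State $p\gets p+\one$,\quad $\theta\gets\theta+2$\label{line:shift}
\While{this run has had fewer than $E$ decays}
\State $z_i\gets\min(z_i,\lfloor4p_i\rfloor)$ for all $i$\Comment{Trim}
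\State Compute $g,\xi,\Delta$ by (\ref{eq:ls})
\If{$\|\xi\|_\infty>1/4$}
\State $p\gets p+\Delta/(16\|\xi\|_\infty)$\Comment{Center}
\ElsIf{$z^Tg^-<10N$}
\State $z\gets\lfloor(1-\frac1{40N})z\rfloor$,\quad $\theta\gets\theta+1$\Comment{Decay}
\Else
\State Cross over to $h$ and get a blocking row $i$ from the ratio test
\If{mode $=$ reweighting}
\State $z_i\gets z_i+\lceil q_i\rceil$\Comment{Raise}
\Else
\State $W\gets\{w\in W\colon w_i=0\}$\Comment{Restrict}
\EndIf
\EndIf
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Complexity Results}\label{sec:results}

The analysis uses two potentials,
\begin{align*}
\Phi=\sum_{i=1}^N\Big(\ln p_i+\ln q_i-\frac43\ln u_i\Big)\qquad\text{and}\qquad\Gamma=z^Ts.
\end{align*}
The first measures the room around $p$ in (\ref{eq:dual}). The second stands in for the duality gap and is hidden from the scheme. Raising the surcharge of a tight row increases $\Phi$ and leaves $\Gamma$ unchanged. A decay reduces $\Gamma$ by a fixed factor and costs only a constant amount of $\Phi$. Consequently, even very short steps make progress.

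\subsection{The Number of Iterations}\label{sec:count}

If an iteration does not center, then $|g_i-\beta_i|\le\frac1{4r_i}\le\frac1{4p_i}+\frac1{4q_i}$, and so
\begin{align}\label{eq:near}
\frac3{4p_i}-\frac5{4q_i}\ \le\ g_i\ \le\ \frac5{4p_i}-\frac3{4q_i}\qquad\text{for all }i.
\end{align}

\begin{lemma}\label{lem:circuit}
Suppose (\ref{eq:dual}) holds. A circuit $h$ passed to the ratio test satisfies:
\begin{enumerate}
\item[(a)] $z^Th\le-\frac12z^Th^-$;
\item[(b)] $a^Th+\theta\|h^-\|_1\le-\frac12z^Th^-\le-5$;
\item[(c)] $-a^Th\ge\frac78u^Th^-$;
\item[(d)] if $h_i<0$, then $q_i\le\frac58u_i$ and $\lceil q_i\rceil\le K^6/2$.
\end{enumerate}
\end{lemma}

By (b), $h$ is improving. By (c) and (\ref{eq:slope}), it has at least $7/8$ of the steepest slope in $W$.

\begin{proof}
By (\ref{eq:near}), $p_ig_i^+\le5/4$ and $q_ig_i^-\le5/4$. The ratios $h_i/g_i$ are nonnegative and sum to one, so
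\begin{align}\label{eq:small}
p^Th^++q^Th^-\le5/4.
\end{align}
Trimming and (\ref{eq:cross}) give $z^Th^+\le4p^Th^+\le5\le\frac12z^Th^-$, which is (a). Next,
\begin{align*}
a^Th=p^Th=p^Th^++q^Th^--u^Th^-\le5/4-u^Th^-.
\end{align*}
As $u^Th^-=\theta\|h^-\|_1+z^Th^-$ and $z^Th^-\ge10$, we obtain (b) and (c).

If $h_i<0$, then $g_i<0$. So (\ref{eq:near}) gives $q_i\le\frac53p_i$, that is, $q_i\le\frac58u_i$. Further, $5\le-a^Th\le K^5N\kappa|h_i|$ by (b), and $q_i|h_i|\le5/4$ by (\ref{eq:small}). Hence $q_i\le K^5N\kappa/4$, which implies (d).
\eoproof
\end{proof}

The last estimate is the reason for using the circuit $h$ in place of $g$. A circuit has no very small nonzero entries, and this keeps the weights bounded however small the slacks may be.

\begin{lemma}\label{lem:count}
Condition (\ref{eq:dual}) holds in all iterations. Each run has at most $150E$ iterations, and at all times $\theta\le2K^3$ and $\|u\|_\infty\le K^9$.
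\end{lemma}

\begin{proof}
When a run is called, $p\in a+W^\perp$ and $p,q\ge0$. This includes the calls after a restore, since $\theta$ has only grown. After line~\ref{line:shift} we thus have (\ref{eq:dual}) with $p,q\ge\one$. We check each operation in turn.

\emph{Trimming} leaves every changed weight at $u_i\ge\theta+4p_i-1\ge4p_i$. In this range $\partial\Phi/\partial u_i=\frac1{u_i-p_i}-\frac4{3u_i}\le0$. So $q$ stays positive and $\Phi$ does not decrease.

\emph{Centering} uses the step size $\tau=1/(16\|\xi\|_\infty)<1/4$ and changes $p_i$ and $q_i$ by at most $r_i/16$. We have $\beta^T\Delta=(\beta-g)^T\Delta=\|\xi\|_2^2$, and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence $\Phi$ increases by at least
\begin{align*}
(\tau-2\tau^2)\|\xi\|_2^2\ \ge\ \frac\tau2\|\xi\|_\infty^2\ >\ \frac1{128}.
\end{align*}

\emph{Raising} at least doubles $q_i$. By Lemma~\ref{lem:circuit}(d), it multiplies $u_i$ by at most $\frac{13}8+\frac1\theta\le1.63$. So $\Phi$ increases by at least $\ln2-\frac43\ln1.63>\frac1{128}$.

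Before a \emph{decay}, (\ref{eq:near}) gives $1/q_i\le\frac43g_i^-+\frac5{3p_i}$, and therefore
\begin{align*}
\sum_i\frac{z_i}{q_i}\ \le\ \frac43\cdot10N+\frac53\cdot4N\ =\ 20N.
\end{align*}
The increase of $\theta$ compensates for the rounding of $z$. Thus $q_i$ is multiplied by at least $1-t_i$, where $t_i=z_i/(40Nq_i)$ and $\sum_it_i\le1/2$. So $q$ stays positive and $\prod_iq_i$ is at most halved. Each $u_i$ grows by at most one. In total, $\Phi$ decreases by at most $\ln2+\frac43N/\theta<1$.

\emph{Restricting} enlarges $W^\perp$ and leaves $\Phi$ unchanged. It lowers $\dim W$, so it occurs at most $N$ times in a run.

This proves (\ref{eq:dual}). Now consider the first $K^3$ iterations of a round, or all of them if there are fewer. A round has $4N+3\le6N$ runs. During these iterations, $\theta\le K+K^3+12N\le2K^3$, and $\|z\|_\infty\le2K^5+K^9/2$ by Lemma~\ref{lem:circuit}(d). Hence $\|u\|_\infty\le K^9$. It follows that $\Phi\ge-12N\ln K$ after line~\ref{line:shift}, and that $\Phi\le6N\ln K$ throughout. A single run therefore contributes at most
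\begin{align*}
E+N+128\,(E+18N\ln K)\ \le\ 150E
\end{align*}
of these iterations. Since $6N\cdot150E\le9\cdot10^5N^2K<K^3$, the round ends before iteration $K^3$, and the bounds hold for all of it.
\eoproof
\end{proof}

\subsection{Optimality}\label{sec:optimal}

Each round lowers $\dim W$, because $a\in W$ and $a_i\ne0$ in line~\ref{line:fix}. With Lemma~\ref{lem:count}, which did not involve $M$, this shows that there are finitely many iterates. We now fix $M$ larger than all their slacks. Then $s\ge0$ at all times, and the last $m$ rows are never tight.

Define the \emph{progress} of a run as $\Pi=\sum\alpha\,z^Th^-$, where the sum is over its steps and $z$ is taken at the time of each step.

\begin{lemma}\label{lem:gap}
A run that starts with $\Gamma=\Gamma_0$ has progress $\Pi\le2\Gamma_0$ and ends with $\Gamma\le K^{-36}\Gamma_0$. During the run, $s$ travels a total distance of at most $\kappa\Pi$ in the maximum norm. Every surcharge that is not raised during the run is zero at its end.
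\end{lemma}

\begin{proof}
By Lemma~\ref{lem:circuit}(a), a step lowers $\Gamma$ by at least $\frac12\alpha\,z^Th^-$. Raising $z_i$ does not change $\Gamma$, since $s_i=0$. No other operation increases $z$. Hence $\Pi\le2\Gamma_0$.

The decays contribute a factor $(1-\frac1{40N})^E\le e^{-25\log_2K}\le K^{-36}$. It applies to $\Gamma$ and to each surcharge that is not raised. Such a surcharge is an integer and starts at no more than $K^9$, so it ends at zero.

Finally, $z$ is integral and $z^Th^->0$. So each circuit $h$ has an entry with $0<|h_j|\le z^Th^-$, and thus $\|h\|_\infty\le\kappa\,z^Th^-$.
\eoproof
\end{proof}

Geometric decrease alone would give a bound that depends on $b$ and $d$. The next lemma shows that $\Gamma$ reaches zero exactly.

\begin{lemma}\label{lem:zero}
At line~\ref{line:fix}, $\Gamma=0$. In particular, $p_j<\theta$ for every row $j$ that is not tight.
\end{lemma}

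\begin{proof}
Call the $k$-th execution of line~\ref{line:run} in the round \emph{run $k$}. Let $s^k$, $z^k$ and $\Gamma_k$ be the values at its start, $\bar s^k$ the slack vector at its end, and $\Pi_k$ its progress.

The restricting run that follows run $k$ starts with $\Gamma\le K^{-36}\Gamma_k$, so it moves $s$ by at most $2\kappa K^{-36}\Gamma_k$. After $z$ is restored, we therefore have
\begin{align}\label{eq:drop}
\Gamma_{k+1}\le(1+2\kappa NK^9)K^{-36}\Gamma_k\le K^{-26}\Gamma_k.
\end{align}
The distance that $s$ travels between the end of run $k$ and the end of the round is thus at most
\begin{align}\label{eq:future}
2\kappa\sum_{l\ge k}(K^{-36}+K^{-26})\Gamma_l\le K^{-25}\Gamma_k.
\end{align}
If some $\Gamma_k$ is zero, we are done by (\ref{eq:drop}) and Lemma~\ref{lem:gap}. Suppose that all are positive. We claim that for each $k$ there is a row $j=j_k$ with
\begin{align}\label{eq:claim}
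\big(z^k_j>0\ \text{ or }\ s^k_j=0\big)\qquad\text{and}\qquad\bar s^k_j\ge K^{-17}\Gamma_k.
\end{align}

First assume $\Pi_k<K^{-10}\Gamma_k$. Choose $j$ with $z_j^ks_j^k\ge\Gamma_k/N$. Then $z^k_j>0$ and $s_j^k\ge\Gamma_k/(NK^9)\ge2\kappa K^{-10}\Gamma_k$. Hence $\bar s_j^k\ge s_j^k-\kappa\Pi_k\ge K^{-10}\Gamma_k$, as required.

Now assume $\Pi_k\ge K^{-10}\Gamma_k$. Let $W'$, $p'$ and $\theta'$ be the final values of the restricting run that precedes run $k$, and put
\begin{align*}
f(w)=a^Tw+\theta'\|w^-\|_1.
\end{align*}
That run raises no surcharge, so Lemma~\ref{lem:gap} gives $0<p'<\theta'\one$. By (\ref{eq:slope}), $f\ge0$ on $W'$. On the other hand, $f$ is sublinear and $\theta\ge\theta'$ during run $k$. Summing Lemma~\ref{lem:circuit}(b) over the steps of run $k$ gives $f(\bar s^k-s^k)\le-\Pi_k/2$.

Write $\bar s^k-s^k$ as a conformal sum of at most $N$ circuits of $W$. As $f$ is additive on conformal sums, one of them satisfies $a^Th\le f(h)\le-\Pi_k/(2N)<0$. This has two consequences: $\|h\|_\infty\ge\Pi_k/(2N^2K^5)$, and $h\notin W'$. So $h_j\neq0$ for a row $j$ that the restricting run turned into an equation. This row has $s_j^k=0$, and conformality yields
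\begin{align*}
\bar s_j^k\ \ge\ |h_j|\ \ge\ \frac{\Pi_k}{2N^2\kappa K^5}\ \ge\ K^{-17}\Gamma_k.
\end{align*}
This proves (\ref{eq:claim}).

By (\ref{eq:future}) and (\ref{eq:claim}), row $j_k$ is never tight between the end of run $k$ and the end of the round. Its surcharge is never raised again, so it is zero from the end of run $k+1$ on. Row $j_k$ therefore violates the first condition of (\ref{eq:claim}) for every run $l\ge k+2$. It follows that $j_1,j_3,\dots,j_{2N+1}$ are $N+1$ distinct rows, a contradiction.
\eoproof
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
A blocking row can be read off from $h$ and the set of tight rows, so the scheme is oblivious. Its steps are maximal by construction. Its circuits are improving by Lemma~\ref{lem:circuit}(b), and this includes a final ray. There are at most $\dim\ker(A)$ rounds. By Lemma~\ref{lem:count}, each has at most $900NE=O(m^2\log K)$ iterations.

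It remains to show that the last iterate is optimal if no ray is found. Let $F$ be the face of $P$ on which all permanently fixed rows are tight. We show by induction that $F$ contains the current point $x$ and that the objective has the same infimum on $F$ as on $P$. This suffices, because the objective is constant on the last face.

Consider line~\ref{line:fix}. Since $a\in W$ and $p-a\in W^\perp$, we have $p^Ta=\|a\|_2^2\ge K^{10}$. The chosen row therefore satisfies
\begin{align*}
p_i\ \ge\ K^5/N\ >\ N\kappa\theta,
\end{align*}
where we used $\theta\le2K^3$. By Lemma~\ref{lem:zero}, row $i$ is tight at $x$.

Let $x'\in F$ have slack vector $s'$, and write $s'-s\in W$ as a conformal sum of circuits. These circuits are negative only in rows that are not tight at $x$. If one of them has $h_i>0$, then Lemma~\ref{lem:zero} gives
\begin{align*}
a^Th=p^Th\ \ge\ p_ih_i-\theta\|h^-\|_1\ \ge\ (p_i-N\kappa\theta)h_i\ >\ 0.
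\end{align*}
Omit all such circuits from the sum. The resulting point has slacks between $s$ and $s'$, so it lies in $F$. It is tight in row $i$ and is no worse than $x'$. Hence fixing row $i$ preserves the infimum.
\eoproof
\end{proof}

\subsection{Towards a Practical Scheme}\label{sec:practice}

Most of the cubic bound is spent on exactness. For a given accuracy, $O(m\log K)$ iterations are enough.

\begin{corollary}
Let $P$ be a polytope on which all slacks are less than $M$, and let $\hat a\in W_0$ represent the unscaled objective. After the first run, $c^Tx$ is within $M\|\hat a\|_\infty/K$ of the optimal value.
\end{corollary}

\begin{proof}
We always have $\one^Ts=mM$. For an optimal slack vector $s^*\ge0$, Lemmas~\ref{lem:count} and~\ref{lem:gap} give
\begin{align*}
a^T(s-s^*)\le p^Ts\le\Gamma+\theta mM\le(2K^{-31}+2K^3)\,mM\le K^4M.
\end{align*}
Now divide by the scaling factor $K^5/\|\hat a\|_\infty$.
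\eoproof
\end{proof}

The value of $\kappa$ need not be known. Start with $K=10^4N$, and stop the algorithm if it exceeds the iteration bound of Lemma~\ref{lem:count}. Then test the current point for optimality by one solution of LP~(\ref{eq:model}). If it is not optimal, square $K$ and start again from this point. The proofs of (\ref{eq:dual}) and Lemma~\ref{lem:circuit}(b) do not use $\kappa$, so all steps remain improving. The iteration bounds form a geometric series with sum $O(m^3\log(m\kappa))$.

We may also rescale the rows of $B$ beforehand, which changes neither the circuit directions nor the tight sets. Let $\kappa^*$ be the infimum of $\kappa$ over all such scalings. A scaling with $\kappa\le(m\kappa^*)^{O(1)}$ can be computed from the matrix alone in strongly polynomial time \cite{dhnv-24}. The scheme then takes $O(m^3\log(m\kappa^*))$ iterations.

For rational data, the scheme can be run in polynomial time. Only the centering step needs care. An iteration at most halves $r_i$, so $r_i\ge2^{-150E}$. Express the centering step in an integer basis of $W^\perp$ of polynomial length, and round its coefficients so that each $p_i$ changes by at most $r_i/(10^4N)$. This needs polynomially many binary digits. The gain in $\Phi$ remains above $1/140$, which the constant $150$ absorbs. The weights are integers of size at most $K^9$. If $B$ and $d$ are scaled to be integral, each step multiplies the common denominator of $x$ by one entry of $Bv$, for a primitive integer circuit direction $v$.

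We have not optimized the constants or tested the scheme computationally. The natural next experiment is to add the weight update to the dual simplex implementation of \cite{bv-20} and see whether it shortens the slow final phase observed there. On the theoretical side, our bound still contains $\log\kappa^*$. We leave open whether a polynomial-time oblivious scheme can remove this factor as well.

\begin{thebibliography}{99}

\bibitem{az-99} N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics}, 223:57--90, 1999.

\bibitem{bcz-15} X. Bei, N. Chen, and S. Zhang. Solving linear programming with constraints unknown. In \emph{Proceedings of ICALP}, 2015.

\bibitem{b-24} A. E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.

\bibitem{bv-20} S. Borgwardt and C. Viss. An implementation of steepest-descent augmentation for linear programs. arXiv:1911.08636, 2019.

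\bibitem{bv-22} S. Borgwardt and C. Viss. A polyhedral model for enumeration and optimization over the set of circuits. \emph{Discrete Applied Mathematics}, 308, 2022.

\bibitem{c-95} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42:488--499, 1995.

\bibitem{dhnv-24} D. Dadush, S. Huiberts, B. Natura, and L. A. V\'egh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. \emph{Mathematical Programming}, 204, 2024.

\bibitem{dkk-26} D. Dadush, S. Kober, and Z. K. Koh. On circuit diameter and straight line complexity. arXiv:2602.05699, 2026.

\bibitem{dknv-24} D. Dadush, Z. K. Koh, B. Natura, and L. A. V\'egh. On circuit diameter bounds via circuit imbalances. \emph{Mathematical Programming}, 206, 2024.

\bibitem{dhl-15} J. A. De Loera, R. Hemmecke, and J. Lee. On augmentation algorithms for linear and integer-linear programming: from Edmonds--Karp to Bland and beyond. \emph{SIAM Journal on Optimization}, 25:2494--2511, 2015.

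\bibitem{ek-72} J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{Journal of the ACM}, 19:248--264, 1972.

\bibitem{env-22} F. Ekbatani, B. Natura, and L. A. V\'egh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

\bibitem{gt-89} A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. \emph{Journal of the ACM}, 36:873--886, 1989.

\bibitem{g-94} D. Goldfarb. On the complexity of the simplex method. In \emph{Advances in Optimization and Numerical Analysis}, pages 25--38. Kluwer, 1994.

\bibitem{k-84} N. Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4:373--395, 1984.

\bibitem{ltf-26} Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

\bibitem{ms-00} S. T. McCormick and A. Shioura. Minimum ratio canceling is oracle polynomial for linear programming, but not strongly polynomial, even for networks. \emph{Operations Research Letters}, 27:199--207, 2000.

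\bibitem{n-26} B. Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.

\bibitem{o-93} J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. \emph{Operations Research}, 41:338--350, 1993.

\bibitem{r-88} J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Mathematical Programming}, 40:59--93, 1988.

\bibitem{r-69} R. T. Rockafellar. The elementary vectors of a subspace of $\R^N$. In \emph{Combinatorial Mathematics and its Applications}, pages 104--127. University of North Carolina Press, 1969.

\bibitem{t-86} \'E. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Operations Research}, 34:250--256, 1986.

\bibitem{w-89} C. Wallacher. A generalization of the minimum-mean cycle selection rule in cycle canceling algorithms. Manuscript, TU Braunschweig, 1989.

\end{thebibliography}

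\end{document}
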